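# Telling direct from indirect gene regulation with a co-translated reporter and the tail of a population snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

The wiring diagram of a cell consists of direct interactions, but correlations between genes mix these with shared inputs, indirect pathways and feedback. We prove that one passive reporter can separate them in a stationary snapshot of unperturbed cells. A protein X and the reporter are translated from the same mRNA, which has no other function. Translation and decay are first order with constant rates. Transcription of the mRNA and the reactions regulated by X have bounded total rate, and the rest of the cell is arbitrary and unobserved. Among cells whose reporter count tends to infinity, the count of X, within any fixed range, becomes independent of the rest of the cell. Given three lifetimes, the joint distribution of four molecule counts therefore reveals whether X regulates a target gene directly, and with what sign, provided any direct effect has a fixed sign and is bounded away from zero. If other inputs only rescale and shift the target's response to X, it also determines the shape of that response. These results assume exact knowledge of the distribution, including very rare cells. We show that no finite set of population averages can decide the question for all such networks. For networks without feedback on X and with matched protein lifetimes, we give an error bound at every abundance.

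## Introduction

Reconstructing a gene regulatory network means finding out which proteins act on which promoters. A protein X may be correlated with a transcript Z because it regulates Z, because both respond to a third component, or because it acts through intermediates that nobody measured. Even a knockout of X reports only the combined effect of all paths to Z. Static data appear still less informative, since a stationary distribution does not in general determine the dynamics that produced it [1].

Dual reporters [2, 3] and balance relations for partly specified networks [4–6] nevertheless extract rigorous conclusions from such data. Joly-Smith et al. [7] showed that a gene and a passive, co-regulated reporter of equal lifetime have the same normalized covariance with any component that the gene does not affect. A violation proves that a causal path exists, whatever the rest of the network does. However, their test does not distinguish a direct interaction from a long cascade, and agreement does not exclude an interaction.

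Results that recover direct interactions from stationary distributions assume more about the system. Linear dynamics can be identified from a known graph [8], or generically from non-Gaussian noise [9]. Schwank and Drton identify nonlinear drifts for a known acyclic graph [10] and, under a concavity condition, for a known graph without two-cycles [11]. Both of their results require all coordinates to be observed. Wittenstein et al. [6] infer rate functions in incompletely observed networks when it is known which measured component sets the rate.

Here we identify direct interactions with an unknown graph, nonlinear rates, hidden common causes, hidden intermediates and feedback all present together. We specify the expression kinetics of one gene, add a co-translated reporter, and require regulation by X to saturate. We prove that in cells with a very bright reporter and little X, the remaining count of X is effectively assigned at random. It is fixed by the last few degradation events, to which no other component has had time to respond.

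Inference from a limiting subpopulation is known in econometrics as identification at infinity [12], and heavy tails have been used to overcome confounding in static causal models [13, 14]. Our distributions have light tails, and the limit works by creating a separation of time scales. Like other results of this kind, ours says what the data determine in principle. We have not shown that the limit can be reached with a realistic number of cells.

## Results

### A bright reporter decouples a protein from the rest of the cell

Let $m$, $x$ and $y$ count an mRNA, the protein X that it encodes, and a reporter Y translated independently from the same mRNA. Let $w$, with values in any countable set, describe everything else in the cell. We specify six reactions, each of which changes only the indicated count:

$$
\begin{aligned}
m&\xrightarrow{\ \rho(x,w)\ }m+1, & x&\xrightarrow{\ k_xm\ }x+1, & y&\xrightarrow{\ k_ym\ }y+1,\\
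m&\xrightarrow{\ \gamma m\ }m-1, & x&\xrightarrow{\ \beta_xx\ }x-1, & y&\xrightarrow{\ \beta_yy\ }y-1.
\end{aligned}\tag{1}
$$

The five constants are positive, and the two protein lifetimes need not be equal. We make three assumptions throughout.

1. All other reactions change only $w$, at rates that do not depend on $m$ or $y$.
2. The rate of $w\to w'$ is a sum $q_0(w,w')+q_1(x;w,w')$ of nonnegative terms, with $\rho(x,w)+\sum_{w'}q_1(x;w,w')\le C$ for some constant $C$. This constant need not be known, and $q_0$ may be unbounded.
3. The process is a non-explosive, stationary Markov chain with $\langle m\rangle>0$.

Angular brackets denote population averages. The second assumption says that X acts through saturating reactions, as a transcription factor does in Hill-type models. The class allows promoter switching, oscillations, several cell types, and any number of feedback loops through X. For $\beta_x=\beta_y$, the pair X, Y is a dual reporter in the sense of [7].

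**Theorem 1.** *In every such network and for every fixed $x$, the probability $P(x,y)$ is positive for all large $y$, and*

$$
\lim_{y\to\infty}\ \sum_w\big|P(w\mid x,y)-P(w\mid 0,y)\big|=0. \tag{2}
$$

The proof is in SI Sec. 1. Intuitively, a very large reporter count means that the mRNA has been abundant for several protein lifetimes. If such a cell contains little X, then most likely X was made in large amounts and nearly all of it has just decayed. Whether two or five molecules remain was settled so recently that nothing else in the cell reflects the outcome.

The main difficulty is feedback. If X represses its own gene, for example, histories in which X stays low make abundant mRNA exponentially more likely. The proof shows that no bounded feedback can keep X low in this way during the period before the snapshot.

### The snapshot determines the target's transcription rate at given protein counts

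Let the target transcript Z have count $z$, a coordinate of $w$. It is made one molecule at a time at an unknown bounded rate $R(x,w)$, and it decays at rate $\beta_zz$. We say that X regulates Z *directly* if $R$ depends on $x$. This corresponds to a single arrow in the reaction networks of [7].

Although $R$ is not measured, its conditional average $r(x,y)=\langle R\mid x,y\rangle$ follows from a balance equation of the kind used in [4, 6]. Write $\mathbf 1_{x,y}$ for the indicator of the protein counts $(x,y)$, and set $A(x,y)=\langle z\mathbf 1_{x,y}\rangle$ and $A'(x,y)=\langle mz\mathbf 1_{x,y}\rangle$. Then (see Materials and Methods)

$$
\begin{aligned}
P(x,y)\,r(x,y)={}&(\beta_z+\beta_xx+\beta_yy)A(x,y)\\
&-\beta_x(x+1)A(x+1,y)-\beta_y(y+1)A(x,y+1)\\
&+(k_x+k_y)A'(x,y)-k_xA'(x-1,y)-k_yA'(x,y-1).
\end{aligned}\tag{3}
$$

Here $k_x=\beta_x\langle x\rangle/\langle m\rangle$ and $k_y=\beta_y\langle y\rangle/\langle m\rangle$. Thus $r$ is determined by the distribution of $(m,x,y,z)$ and the decay rates $\beta_x,\beta_y,\beta_z$. Eq. (3) also covers autoregulation, with $(z,R,\beta_z)$ replaced by $(m,\rho,\gamma)$.

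### Direct interactions, their signs and their response curves can be identified

In general $r(x,y)$ is confounded, because cells with different $x$ also differ in $w$. Theorem 1 removes this difference. Since $R$ is bounded, Eq. (2) gives

$$
r(x,y)=\sum_wR(x,w)\,P(w\mid0,y)+o(1)\qquad(y\to\infty). \tag{4}
$$

The weights do not depend on $x$. The sum is the mean rate that would result from taking one fixed population of cells and setting X instantaneously to $x$.

**Corollary.** *For all counts $x$ and $x'$, every limit point of $r(x',y)-r(x,y)$ as $y\to\infty$ lies between the infimum and the supremum over $w$ of $R(x',w)-R(x,w)$. Moreover:*

*(a) If X does not regulate Z directly, all these differences tend to zero, however strong its indirect effects are.*

*(b) If $R(x',w)-R(x,w)$ has one sign and is bounded away from zero, then for large $y$ the difference $r(x',y)-r(x,y)$ has that sign and is bounded away from zero.*

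*(c) If $R(x,w)=g(w)f(x)+h(w)$ with unknown $f,g,h$, where $\inf g>0$ and $f(x_1)\ne f(x_0)$, then for every $x$*

$$
\lim_{y\to\infty}\frac{r(x,y)-r(x_0,y)}{r(x_1,y)-r(x_0,y)}=\frac{f(x)-f(x_0)}{f(x_1)-f(x_0)}. \tag{5}
$$

Each statement follows by subtracting two instances of Eq. (4). In (c), the average of $h$ cancels in the differences. The average of $g$ is at least $\inf g$ and cancels in the ratio.

Parts (a) and (b) give a necessary and sufficient criterion in any network whose direct interactions satisfy (b) for some pair of counts. An indirect path cannot mask a direct one, even if the two cancel exactly in a steady-state knockout. Because the reporter is passive, different regulators can be examined in different strains. The signed wiring diagram is then determined for all regulators and targets that meet our assumptions.

Part (c) determines the threshold, steepness and any non-monotonicity of the response. The fluctuating gain $g$ and basal rate $h$ may depend on other regulators, including unobserved ones that X itself controls.

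### The result extends to promoters with several regulators

Suppose that $d$ genes each obey Eq. (1), with their own constants but a common reporter lifetime. All regulated rates may depend on the vector $x=(x_1,\dots,x_d)$, and their sum is bounded. Suppose also that all $d$ transcription rates are positive in some state of positive probability.

Then Theorem 1 and the Corollary hold for vectors $x$, with all $d$ reporter counts set equal to $y$ (SI Sec. 2). In particular, Eq. (5) recovers the joint input function of a promoter even when its regulators control one another.

### Without feedback, the error can be bounded at every abundance

Let $u$ be a group of unspecified components that determines the target's rate together with $x$, so that $R=R(x,u)$. Let the reactions that change $u$ have rates $p_j(x,u)$. We say that there is *no feedback* if $u$ contains a subgroup $u_1$ such that $\rho$, and the rates of all reactions changing $u_1$, depend on $u_1$ alone.

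We measure the strength of indirect paths by a constant $L$ such that

$$
\sum_j|p_j(x+1,u)-p_j(x,u)|\le\frac{L}{x+1}\qquad\text{for all }x,u.
$$

Such a constant exists, for example, when X enters through finitely many fixed Hill functions with bounded prefactors. Let $P_n$ be the probability that $x+y=n$, and define

$$
\xi_n=\frac{(k_x+k_y)P_{n-1}}{k_x\,nP_n},\qquad \psi(\xi)=(1+\xi)\log(1+\xi)-\xi\log\xi .
$$

**Theorem 2.** *If there is no feedback and $\beta_x=\beta_y=\beta$, then for all $x\ge0$ and $y\ge1$,*

$$
\Big|\,r(x+1,y-1)-r(x,y)-\big\langle R(x+1,u)-R(x,u)\,\big|\,x,y\big\rangle\Big|\le(\sup R)\,\frac L\beta\,\psi(\xi_{x+y}). \tag{6}
$$

The proof is in SI Sec. 3. The comparison in Eq. (6) trades one reporter molecule for one molecule of X, and $\xi_n$ can be read from the measured histogram. If X has no indirect path to the target promoter, then $L=0$. The average direct effect of one extra molecule is then obtained exactly in typical cells, under arbitrary hidden common causes.

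### No finite set of population averages can replace the limit

One might hope to detect direct regulation with a longer list of covariances or higher moments. This is impossible for the class as a whole.

**Theorem 3.** *Fix the constants in Eq. (1), the rate $\beta_z$, and a nonconstant function $f(x)$ with values in $[0,1]$. Let $\phi_1,\dots,\phi_p$ be functions of $(m,x,y,z)$ of at most polynomial growth. There are two networks in our class, both with constant $\rho$, in which every $\langle\phi_i\rangle$ is the same. In one, $R$ does not depend on $x$. In the other, $R=\theta f(x)+h(w)$ for some $\theta>0$.*

The proof is in SI Sec. 4. The $\phi_i$ may include the indicators of all states below any cutoff, so a criterion valid for the whole class must use arbitrarily large counts. The coefficient $\theta$ depends on the chosen functions and may be small.

## Discussion

A passive reporter can carry more causal information than its covariances reveal. Under our assumptions, the full distribution separates the direct action of a protein from all other sources of association. No intermediate has to be known or measured, and no generic choice of parameters is needed. The randomization is supplied by first-order degradation, which removes molecules independently of whatever they regulate.

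### Proposed experimental tests

The construct required is a bicistronic transcript with independent translation of X and Y. A low-copy regulator in a synthetic feed-forward loop would make a suitable test. With the indirect branch disabled, no feedback and equal protein lifetimes, Eq. (6) is an equality at all counts. Restoring the branch at several speeds would show how bright the reporter must be before its contribution fades.

### Limitations of this study

Theorem 1 concerns identifiability. The relevant cells become extremely rare as $y$ grows, and Eq. (3) amplifies sampling error by taking differences. We give neither a useful convergence rate under feedback nor a finite-sample estimator, and we report no experiments.

Eq. (1) requires absolute counts and constant translation and decay rates. It omits cell division, translational coupling and sequestration of X. In these respects it is narrower than the class treated in [7]. Directness is also relative to the reaction scheme: if promoter occupancy is modelled as a separate component, it counts as an intermediate.

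Finally, the background $P(w\mid0,y)$ in Eq. (4) describes cells with an unusual history. This is why parts (b) and (c) require the direct effect to persist in all backgrounds. An interaction that is switched off in these cells would be missed.

## Materials and Methods

### Construction of the process

We follow individual molecules using the standard thinning construction. A Poisson clock ticks at rate $C$ on the whole time axis. At each tick, an independent uniform variable selects transcription with probability $\rho/C$, a transition $w\to w'$ with probability $q_1/C$, or nothing. The $q_0$ reactions use separate randomness.

Each tick also carries an independent *candidate transcript*. This consists of an exponential lifetime, Poisson times of translation into X during that life, and an exponential lifetime for each X molecule. The candidate becomes real if the tick selects transcription. A stationary version is obtained from the stationary chain by assigning each decay and translation to a uniformly chosen molecule, and then adding the idle ticks and unused candidates.

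Whatever the feedback, the birth and death times $(t_b,t_d)$ of the candidates form a Poisson process. Its intensity $\mu$ is such that $C/\gamma$ candidates are alive on average. The future of molecules that already exist, including the proteins they will produce, is independent of later ticks.

We use three standard facts. Disjoint classes of points of a Poisson process are independent. Campbell's formula states that $E\exp(\sum F)=\exp\int(e^F-1)\,d\mu$ for $F\ge0$ [15]. Finally, a sum of independent Bernoulli and Poisson variables with mean $a$ deviates from $a$ by more than $\zeta a$ with probability at most $2e^{-\zeta^2a/3}$, for $0<\zeta\le1$.

### Balance equation

Flux balance gives $\beta_z(j+1)P(z=j+1)\le(\sup R)P(z=j)$, and similarly for $m$. Hence $z$ and $m$ have finite moments of all orders. The jumps of $z\mathbf 1_{x,y}$ therefore have finite expected total size per unit time, and by stationarity their signed mean is zero. Only production and decay of X, Y and Z contribute. Collecting these six terms gives Eq. (3). The same computation applies to $m\mathbf 1_{x,y}$.

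## Supplementary Information

### 1. Proof of Theorem 1

Choose the time unit so that $\beta_y=1$, write $k=k_x$ and $\beta=\beta_x$, and take the snapshot at time $0$. Let $X(t)$ be the count of X at time $t$. Since Y is passive, its count at time $0$, given everything else, is Poisson with mean $k_yS$, where

$$
S=\int_{-\infty}^0e^{t}m(t)\,dt=\sum_{\text{real}}s,\qquad s=e^{\min(t_d,0)}-e^{t_b}\in[0,1].
$$

All sums and $\mu$-integrals are over transcripts born before time $0$. Define $M$ by $M\log M=y$, and put

$$
\ell=\log M,\qquad \varepsilon=\ell^{-1/9},\qquad T=\log(1/\varepsilon),\qquad \tau=\ell^{-2},\qquad \lambda=kM/\beta .
$$

Fix $K\ge1$. All limits are for $y\to\infty$, all inequalities are for large $y$, and implied constants may depend on the network and on $K$.

Let $a(x)=x!\,\lambda^{-x}$ for $x\le K$ and $a(x)=0$ otherwise. This function is nonincreasing, and $a(0)=1$. Define

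$$
\Phi=a(X(0))\,S^ye^{-k_yS},\qquad dQ=\frac{\Phi}{E\Phi}\,dP .
$$

By Bayes' rule, the law of $w(0)$ under $Q$ given $X(0)=x$ is $P(w\mid x,y)$, for $x\le K$. We will show that under $Q$ the count $X(-\tau)$ is large and concentrated, and that the clock does not tick after $-\tau$.

**Step 1. A bound on the density of $Q$.**

Since $\langle\rho\rangle=\gamma\langle m\rangle>0$, some state $(m_0,x_0,w_0)$ of positive probability has $\rho_0=\rho(x_0,w_0)>0$. Put $t_1=\log\ell$ and $N=\lceil M\rceil$, and consider the following history.

- At time $-t_1-1$ the cell is in this state, and the analogue of $S$ at that time is below a fixed large constant. By stationarity this has a fixed positive probability.
- In the next unit of time there are exactly $N$ transcriptions and no other change of $(m,x,w)$. The total reaction rate is $O(N)$, so this has probability at least $e^{-O(N)}\rho_0^N/N!\ge e^{-y-O(M)}$.
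- In $(-t_1,0]$ the clock does not tick, no transcript decays or is translated into X, and the $x_0$ molecules of X decay. This has probability at least $e^{-O(M\log\ell)}$.

On this history $X(0)=0$ and $M(1-1/\ell)\le S\le M+O(1)$. Since $(1-1/\ell)^y\ge e^{-2M}$, we obtain $E\Phi\ge M^ye^{-y-O(M\log\ell)}$. With $I(v)=v-1-\log v\ge0$, the inequality $\Phi\le S^y$ now gives

$$
\frac{dQ}{dP}\le e^{O(M\log\ell)}\,M^{S}\,e^{-yI(S/M)}. \tag{7}
$$

**Step 2. The state at time $-T$.**

For any function $\sigma(t_b,t_d)\in[0,1]$, convexity gives $M^\sigma-1\le M\sigma$. Real transcripts are a subset of the candidates, so Campbell's formula yields

$$
E\,M^{\sum_{\text{real}}\sigma}\le\exp\Big(M\int\sigma\,d\mu\Big). \tag{8}
$$

We have $\int s\,d\mu=C/\gamma$, and $I(v)\ge\varepsilon^6/3$ when $|v-1|\ge\varepsilon^3$. By Eqs. (7) and (8),

$$
Q(|S-M|>\varepsilon^3M)\le\exp\big(O(M\log\ell)-M\ell^{1/3}/3\big)\to0 .
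$$

Next take $\sigma=1$ if $t_d>-T$ and $\sigma=s/\varepsilon$ otherwise. Then $s\le\sigma\le1$ and $\int\sigma\,d\mu\le CT+2C/\gamma=O(\log\ell)$. Put $S'=\sum_{\text{real}}\sigma$. On the event $S'-S>\varepsilon^3M$ we have $M^S\le M^{S'}e^{-M\ell^{2/3}}$, so the same two equations give $Q(S'-S>\varepsilon^3M)\to0$.

Outside these two events, the nonnegative terms $\sigma-s$ sum to at most $\varepsilon^3M$. This has four consequences.

- At most $\varepsilon^2M$ real transcripts are born after $-T$, because each has $\sigma-s\ge\varepsilon$.
- Those dead by $-T$ contribute at most $\varepsilon^3M$ to $S$, because each has $\sigma-s\ge s$.
- At most $2\varepsilon^2M$ die in $(-T,-\varepsilon]$, because each has $\sigma-s\ge1-e^{-\varepsilon}\ge\varepsilon/2$.
- Throughout $[-T,0]$ we have $m(t)\le S'\le(1+\varepsilon^2)M$.

Since $s\le1$, the first two statements also give $m(-T)\ge(1-2\varepsilon^2)M$.

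We next bound $X(-T)$. Given the candidates' birth and death times, the number of their X molecules alive at $-T$ is Poisson with mean $(k/\beta)\sum\tilde s$. Here $\tilde s\in[0,1]$ is the integral of $\beta e^{\beta(t+T)}$ over the part of the candidate's life before $-T$, and $\int\tilde s\,d\mu=C/\gamma$. With $c=(e-1)k/\beta$, we have $M^se^{c\tilde s}-1\le e^c(Ms+\tilde s)$. Campbell's formula therefore gives $E[M^Se^{X(-T)}]\le e^{O(M)}$, and by Eq. (7),

$$
Q\big(X(-T)>e^{\beta T/2}M\big)\le\exp\big(O(M\log\ell)-\ell^{\beta/18}M\big)\to0 .
$$

For $t\in\{T,\tau\}$, let a superscript $[t]$ denote a quantity computed after deleting all transcripts born after $-t$, together with their products. We have shown that $Q(G)\to1$, where $G$ is the event

$$
\begin{gathered}
S^{[T]}\ge(1-2\varepsilon^2)M,\qquad X(-T)\le e^{\beta T/2}M,\\
(1-4\varepsilon^2)M\le m^{[T]}(-\varepsilon)\le m(-T)\le(1+\varepsilon^2)M .
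\end{gathered}
$$

We have also shown that $Q(m(-\tau)\le2M)\to1$.

**Step 3. Recent feedback has limited weight.**

Let $\mathcal O_t$ be generated by the history up to $-t$ and by the future of the transcripts and X molecules present then, including their products. Both $G$ and $\Phi^{[t]}$ are $\mathcal O_t$-measurable. The ticks in $(-t,0]$ and their candidates are independent of $\mathcal O_t$. Let $J_t$ be the number of these ticks.

On $\{J_t=0\}$ we have $\Phi=\Phi^{[t]}$, so $E\Phi\ge e^{-Ct}E\Phi^{[t]}$. The last expectation is positive, by the history in Step 1.

In the other direction, deletion cannot increase $X(0)$ or $S$, and $S-S^{[t]}\le J_t(1-e^{-t})$. Hence on $G$,

$$
\Phi\le\Phi^{[t]}\exp\Big(y\,\frac{S-S^{[t]}}{S^{[t]}}\Big)\le\Phi^{[t]}B_t^{J_t},\qquad B_t=M^{(1-e^{-t})/(1-2\varepsilon^2)} .
$$

Let $Q^{[t]}$ have density proportional to $\Phi^{[t]}$. For $F_1\in\mathcal O_t$, and any event $F_2$ determined by the ticks in $(-t,0]$ and their candidates, independence gives

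$$
Q(G\cap F_1\cap F_2)\le Q^{[t]}(G\cap F_1)\;e^{Ct}\,E\big[B_t^{J_t}\mathbf 1_{F_2}\big]. \tag{9}
$$

Here $e^{Ct}E\,B^{J_t}=e^{CtB}$ for every $B>0$, and our choices of $T$ and $\tau$ give

$$
B_\tau\le e^{2/\ell},\qquad B_T\le M^{1-\varepsilon/2}=M\exp(-\ell^{8/9}/2). \tag{10}
$$

In particular, $Q(G\cap\{J_\tau\ge1\})\le e^{C\tau B_\tau}-1\to0$.

**Step 4. The count $X(-\tau)$ is concentrated.**

Put $n_*=\lambda(e^{\beta\tau}-1)$, which is of order $M/\ell^2$. After deleting the transcripts born after $-T$ and their products, let $D$ count the X molecules that are alive at $-\tau$ and dead at $0$.

Condition on the history up to $-T$, on the death times of the transcripts present then, and on which undeleted X molecules are alive at time $0$. These data determine $G$ and $\Phi^{[T]}$, so the conditional law of $D$ is the same under $Q^{[T]}$ as under $P$. It is the law of a sum of two independent variables.

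- Molecules present at $-T$ contribute a binomial variable with at most $X(-T)$ trials and success probability $(e^{\beta\tau}-1)/(e^{\beta T}-1)$. On $G$ its mean is $o(n_*)$.
- Molecules made later contribute a Poisson variable with mean $(e^{\beta\tau}-1)\,k\int_{-T}^{-\tau}e^{\beta t}m^{[T]}(t)\,dt$. Since $m^{[T]}$ is nonincreasing on $[-T,0]$, this mean is $(1+o(1))n_*$, uniformly on $G$.

Fix $\zeta\in(0,1)$. The concentration bound and Eq. (9) give, for some $c_\zeta>0$,

$$
Q(G\cap\{|D-n_*|>\zeta n_*\})\le2\exp(CTB_T-c_\zeta n_*).
$$

Let $H$ count all translations into X before time $0$ from candidates born after $-T$. Given $J_T$, it is dominated by a Poisson variable of mean $kTJ_T$, so $E[e^H\mid J_T]\le e^{2kTJ_T}$. By Eq. (9),

$$
Q(G\cap\{H>\zeta n_*\})\le\exp\big(CTB_Te^{2kT}-\zeta n_*\big).
$$

Both bounds tend to zero by Eq. (10), because $T$, $e^{2kT}$ and $M/n_*$ grow at most as powers of $\ell$. Under $Q$ we have $X(0)\le K$, and therefore $D\le X(-\tau)\le D+K+H$. Thus $X(-\tau)/n_*\to1$ in $Q$-probability.

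**Step 5. The last degradation events.**

By Steps 2–4 there is a sequence $\zeta_y\to0$ such that

$$
G'=\{J_\tau=0,\ \ m(-\tau)\le2M,\ \ |X(-\tau)/n_*-1|\le\zeta_y\}
$$

satisfies $Q(G')\to1$. Let $\mathcal G$ be generated by the history up to $-\tau$, the tick times in $(-\tau,0]$, the death times of the transcripts present at $-\tau$, and the randomness driving the $q_0$ reactions. Then $G'\in\mathcal G$, and on $G'$ both $S$ and $w(0)$ are determined by $\mathcal G$.

Under $P$, given $\mathcal G$ and on $G'$, the count $X(0)$ is a sum of two independent variables. One is binomial with parameters $X(-\tau)$ and $e^{-\beta\tau}$. The other is Poisson with mean $\kappa\le2kM\tau=o(\lambda)$. For $x\le K$, uniformly on $G'$,

$$
\frac{P(X(0)=x\mid\mathcal G)}{P(X(0)=0\mid\mathcal G)}
=\sum_{j=0}^x\binom{X(-\tau)}{j}\frac{\kappa^{x-j}}{(e^{\beta\tau}-1)^j\,(x-j)!}
=(1+o(1))\frac{\lambda^x}{x!}.
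$$

The factor $a(x)$ in $\Phi$ cancels $\lambda^x/x!$. Hence, uniformly in $w$,

$$
Q\big(G',\,X(0)=x,\,w(0)=w\big)=(1+o(1))\,Q\big(G',\,X(0)=0,\,w(0)=w\big).
$$

Since $Q(G')\to1$, summing over $w$ shows that $Q(X(0)=x)\to1/(K+1)$ for each $x\le K$. In particular, $P(x,y)>0$ for large $y$. Dividing by these probabilities and summing absolute differences over $w$ gives Eq. (2). As $K$ was arbitrary, the theorem follows. ∎

### 2. Several regulators

Give each gene an independent clock of rate $C$, and let the first clock also drive the $q_1$ reactions. The reporter counts are conditionally independent, so the weight is $\Phi=\prod_i\Phi_i$. Each factor is defined as above, with its own $\lambda_i$ and the common $M$.

In Step 1, start from a state in which all transcription rates are positive, and require $N$ transcriptions of each gene. This has probability at least $e^{-dy-O(M)}$, so Eq. (7) holds with one factor $M^{S_i}e^{-yI(S_i/M)}$ per gene.

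In Step 2, the expectations over candidates factorize because the clocks are independent. For an event concerning gene $i$, each other gene contributes a factor $e^{O(M)}$, which leaves the estimates unchanged. Take $G$ to be the intersection of the resulting $d$ events.

Eq. (9) holds with $J_t$ counting all ticks and $C$ replaced by $dC$. Step 4 then applies to each gene, conditioning on the stated data for all genes. In Step 5 the counts $X_i(0)$ are independent given $\mathcal G$, so the probability ratios multiply. This proves Eq. (2) for vectors.

Eq. (3) holds with the protein terms summed over genes, and the Corollary follows as before. ∎

### 3. Proof of Theorem 2

As in [3], condition on the upstream history, which here consists of $m$ and the reactions changing $u_1$. Without feedback, protein births are then Poisson processes with independent lifetimes. Put

$$
\Lambda(t)=k_x\int_{-\infty}^te^{\beta(t'-t)}m(t')\,dt',\qquad \Lambda=\Lambda(0),\qquad \alpha=\frac{k_x+k_y}{k_x}.
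$$

Conditioning on counts $(x,y)$ with $x+y=n$ reweights upstream histories by $\Lambda^ne^{-\alpha\Lambda}$. The upstream law is thus the same for $(x,y)$ and $(x+1,y-1)$.

Given the upstream history, the X molecules alive at time $0$ have independent birth times with distribution function $e^{\beta t}\Lambda(t)/\Lambda$. Those that die before time $0$ are independent of the survivors. The number $D(t)$ of these alive at time $t$ is Poisson with mean $\mu_t=(1-e^{\beta t})\Lambda(t)$.

We can therefore couple the two conditioned systems so that they differ by one surviving X molecule, born at a time $t_*$ that is independent of $D$. Let their copies of $u$ agree up to $t_*$, and afterwards fire each reaction jointly at the smaller of its two rates. While the copies agree, they separate at rate at most $L/(D(t)+1)$.

Since $E[1/(D(t)+1)]\le\min(1,1/\mu_t)$, the probability of separation given the upstream history is at most

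$$
L\int_{-\infty}^0\frac{e^{\beta t}\Lambda(t)}{\Lambda}\min\Big(1,\frac1{\mu_t}\Big)dt
\le L\int_0^\infty\min\Big(1,\frac{1}{\Lambda(e^{\beta t}-1)}\Big)dt=\frac L\beta\,\psi(1/\Lambda).
$$

Because $P_n=E[(\alpha\Lambda)^ne^{-\alpha\Lambda}]/n!$, the calculation behind Robbins' formula [16] gives $E[1/\Lambda\mid x+y=n]\le\xi_n$. The function $\psi$ is increasing and concave. By Jensen's inequality, the two copies of $u(0)$ differ with probability at most $(L/\beta)\psi(\xi_n)$. Averaging $R(x+1,u)\in[0,\sup R]$ over each copy gives Eq. (6). ∎

### 4. Proof of Theorem 3

Fix a constant $\rho>0$. Consider all networks in our class with $w=(u,z)$ in which $R=h(u)$, the reactions of Z change only $z$, and $z$ enters no rate except its own decay. Let $\mathcal C\subset\mathbb R^p$ be the set of their vectors $(\langle\phi_i\rangle)$.

This set is nonempty. It is also convex, because $u$ may include a permanent label that selects one of two networks. Choose a network whose vector $c_0$ lies in the relative interior of $\mathcal C$. Let $c_\theta$ be the vector obtained when its rate $h(u)$ is replaced by $h(u)+\theta f(x)$.

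Given the other histories, $z$ is Poisson with mean $\int_{-\infty}^0e^{\beta_zt}R\,dt$. For $\theta\le1$, all moments of $(m,x,y,z)$ are bounded uniformly, here and in the networks below. Convergence in probability of this Poisson mean therefore implies convergence of every $\langle\phi_i\rangle$. In particular, $c_\theta\to c_0$ as $\theta\to0$.

Now add an intermediate $v\in\{0,1\}$ that is reset at rate $\kappa$, to $1$ with probability $f(x)$ and to $0$ otherwise. The network with $R=h(u)+\theta v$ has its vector in $\mathcal C$. Write $dv=\kappa(f(X)-v)\,dt+d\mathcal M$, where the martingale $\mathcal M$ has predictable variance rate at most $\kappa$. Integration by parts gives

$$
\kappa\int_{-\infty}^0e^{\beta_zt}\big(f(X)-v\big)\,dt=v(0)-\beta_z\int_{-\infty}^0e^{\beta_zt}v\,dt-\int_{-\infty}^0e^{\beta_zt}\,d\mathcal M .
$$

The right side has $L^2$ norm at most $1+\sqrt{\kappa/(2\beta_z)}$, so the integral on the left tends to zero as $\kappa\to\infty$. Hence $c_\theta$ lies in the closure of $\mathcal C$, and therefore in its affine hull.

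Since $c_0$ is a relative interior point, $c_\theta\in\mathcal C$ for all small $\theta>0$. Some network without direct regulation thus has exactly the vector $c_\theta$. ∎
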